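# What Do Wide Contrastive Models Learn When Principal Components Tie?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer contrastive network of width $M$ with an orthonormal output layer maximises $\operatorname{tr}(W^\top CW)$, where $C$ is built from the hidden features and barely moves during training. This suggests that the network performs principal component analysis (PCA) on the initial $C$. The known bound in this direction divides by an eigengap, and for isotropic high-dimensional triplets that gap vanishes. We determine what gradient flow learns in this situation.

With eigengap $\gamma$, we prove that the trained network performs PCA at times $\log M+1/\gamma\ll t\ll\gamma M$. When eigenvalues tie, a further phase occurs in which the kernel remains constant and the representation changes by order one. We derive the limiting dynamics of this phase and an explicit quartic functional that selects among the tied solutions. On Gaussian triplets, tanh networks end this phase at an equal-norm tight frame, while certain other activations send all but $Z$ triplets to zero, $Z$ being the embedding dimension. Both outcomes occur for two activations with the same infinite-width kernels. A constant kernel therefore does not determine the learned representation.

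## 1 Introduction

Much of the theory of contrastive learning explains representations as eigenvectors. Several self-supervised objectives are solved by spectral embeddings (Balestriero and LeCun, 2022), and linearised models acquire kernel eigenvectors one at a time (Simon et al., 2023). Orthogonality constraints have been studied as a way to keep the learned directions distinct (Esser et al., 2023). Wide networks have an almost constant neural tangent kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019), so one expects these descriptions to extend to wide non-linear networks.

The closest work is that of Anil, Esser and Ghoshdastidar (2024). For a two-layer network with an orthonormal output layer, they show that the matrix $C(t)$ in the objective satisfies $\|C(t)-C(0)\|_F=O(t/\sqrt M)$. They deduce that the PCA representations of $C(t)$ and $C(0)$ differ by $O(t\log M/(\gamma\sqrt M))$. They leave open whether the trained network is close to either one, and they point to small eigengaps as an obstacle.

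Activations are known to matter when hidden weights move appreciably. For instance, Tian (2023) shows that homogeneous non-linearities create many local optima for individual neurons. Selection among equally good solutions is also known to result from gradient noise (Li et al., 2022). *Neither line of work covers noiseless training with an asymptotically constant kernel.*

**Motivation and Contributions.** A vanishing gap arises in the simplest data model. Independent isotropic samples in high dimension are almost orthogonal, so $N$ triplets produce $N$ almost equal positive eigenvalues. For $Z<N$, PCA then selects its subspace according to vanishing fluctuations. We ask *whether the trained network breaks the tie in the same way and, if not, what it selects.*

1. Section 3 compares the jointly trained network with PCA of $C(0)$.

   *Observation 1:* The matrix $C$ moves at speed $O(1/M)$, for dot product as well as normalised similarity.

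   *Observation 2:* The network agrees with PCA for $\log M+1/\gamma\ll t\ll\gamma M$. For gradient flow, this supplies the link left open by Anil et al. The upper end is sharp.

2. Section 4 treats ties.

   *Observation 1:* An $o(1)$ change of the hidden features decides the tie. Under a non-resonance condition, training selects a second-order maximiser of the hidden layer's squared gradient norm.

   *Observation 2:* On triplets, activations concave on $[0,\infty)$ give all anchors the same embedding norm. Mildly convex ones, with dot product similarity, erase all but $Z$ triplets. Neither outcome is PCA of $C(0)$, and the infinite-width kernel cannot tell which occurs.

The reduction to a few tied modes follows the idea of amplitude equations in pattern formation (Cross and Hohenberg, 1993). Proofs are in the appendix.

## 2 Preliminaries and Problem Setup

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. "Projector" means orthogonal projector. For a projector $P$ and a symmetric matrix $H$, set
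$$\mathcal D_P(H)=(I-P)HP+PH(I-P).$$
This is the projection of $H$ onto the tangent space of the Grassmannian at $P$.

The letter $c$ denotes large constants that do not depend on $M$ or $t$. A bound holds *with high probability* (w.h.p.) if, for every $\eta>0$, some choice of $c$ makes it hold with probability at least $1-\eta$ for all large $M$. We write $a_M\ll b_M$ for $a_M/b_M\to0$.

### 2.1 Embedding Function and Loss

The inputs $x_1,\dots,x_n\in\mathbb R^D$ are the rows of $X$. The network is
$$f(x)=W^\top\Phi(x),\qquad \Phi(x)=M^{-1/2}\phi(Vx),\qquad W^\top W=I_Z,$$
with $V\in\mathbb R^{M\times D}$ and $W\in\mathbb R^{M\times Z}$. Let $\Phi$ have columns $\Phi(x_i)$, and let $K=\Phi^\top\Phi$. Let $\Psi$ have columns $\nu(K_{ii})\Phi(x_i)$, where
$$\nu\equiv1\quad\text{(dot product)}\qquad\text{or}\qquad \nu(u)=\frac1{\sqrt u+\delta},\ \ \delta>0\quad\text{(normalised similarity)}.$$
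Then $\Psi^\top\Psi=\mathcal N(K)$, where $\mathcal N(K)_{ii'}=\nu(K_{ii})\nu(K_{i'i'})K_{ii'}$.

A fixed symmetric matrix $A$ records the weights of the positive and negative pairs. The loss is $-\operatorname{tr}(\Pi C)$, where
$$\Pi=WW^\top,\qquad C=\Psi A\Psi^\top .$$
These are the two objectives in Section 4 of Anil et al. (2024). The second is their surrogate for cosine similarity, which normalises the hidden features. Both layers follow Grassmannian gradient flow, run at half speed to remove factors of two:
$$\dot W=(I-\Pi)CW,\qquad \dot V=\tfrac12\nabla_V\operatorname{tr}(\Pi C).\tag{1}$$

### 2.2 Assumptions

We let $M\to\infty$ with $n$, $Z$, $A$, $\delta$ fixed. The data and their dimension may depend on $M$.

**Assumption 1 (Activation).** The function $\phi$ is non-constant, and $\phi$ and $\phi'$ are Lipschitz.

**Assumption 2 (Initialisation).** The entries of $V(0)$ are i.i.d. standard normal, and $W(0)$ is uniform among orthonormal frames. The matrices $X$, $V(0)$, $W(0)$ are independent.

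**Assumption 3 (Data).** We have $XX^\top\to\Gamma$ in probability, with $\Gamma$ deterministic. Put $K_\infty=\mathbb E\,\phi(h)\phi(h)^\top$ for $h\sim N(0,\Gamma)$, and $\hat K=\mathcal N(K_\infty)$. The $Z$-th largest eigenvalue $\lambda$ of $A\hat K$ is positive.

The law of large numbers gives $K(0)\to K_\infty$ in probability. The non-zero eigenvalues of $C$ are those of $A\mathcal N(K)$.

Let $k$ be the number of eigenvalues of $A\hat K$ above $\lambda$, let $d$ be the multiplicity of $\lambda$, and put $j=Z-k$. There is a **tie** if $j<d$. We write $\mathrm{Gr}$ for the manifold of rank-$j$ projectors on $\mathbb R^d$. The projector onto the top $j$ eigenvectors of a symmetric $d\times d$ matrix $H$ is denoted by $\mathcal P(H)$, whenever it is unique.

## 3 On the Time Window in Which Contrastive Models Perform PCA

### 3.1 Training Reduces to the Tied Eigenspace

**Lemma 4 (Speed of the hidden layer).** *Under Assumptions 1–3, w.h.p. for all $t\le M$,*
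$$|\dot V|\le c/\sqrt M,\qquad |\dot\Phi|+|\dot\Psi|+|\dot C|\le c/M .$$

The columns of $W$ are unit vectors. Hence the NTK, formed from Euclidean parameter gradients, equals $\Phi(x)^\top\Phi(x')I_Z+O(|x||x'|/M)$. So $K$, $C$ and the NTK are all asymptotically constant for $t\ll M$.

Let $E_+(t)$ project onto the top $k$ eigenvectors of $C(t)$. Let $U(t)\in\mathbb R^{M\times d}$ be an orthonormal frame for the span of the next $d$ eigenvectors. We take $U(0)$ to depend only on $(X,V(0))$, and transport it so that $U^\top\dot U=0$. Put $B=U^\top CU$.

**Lemma 5 (Reduction).** *Under Assumptions 1–3, w.h.p. there is a path $P(t)\in\mathrm{Gr}$, defined for $t\le M/c$, such that*
$$\|\Pi-E_+-UPU^\top\|\le c\big(\sqrt M e^{-t/c}+M^{-1}\big),\tag{2}$$
$$\dot P=\mathcal D_P(B+R),\qquad \|R(t)\|\le c\big(M^{-1/2}e^{-t/c}+M^{-1}\big).\tag{3}$$
*Here $R$ is symmetric and continuous, and $P(0)$ is uniform and independent of $(X,V(0))$.*

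### 3.2 The Trained Network is Close to PCA Inside the Window

**Theorem 6 (PCA window).** *Let Assumptions 1–3 hold. Suppose that $\gamma=\lambda_Z(C(0))-\lambda_{Z+1}(C(0))$ is positive, and let $\Pi_0$ project onto the top $Z$ eigenvectors of $C(0)$. Then w.h.p., for all $t\le M$,*
$$\|\Pi(t)-\Pi_0\|\le c\left(\sqrt M e^{-t/c}+e^{-\gamma t/c}+\frac{t}{\gamma M}\right).$$

The gap $\gamma$ may tend to zero with $M$. Lemma 4 gives $|\Phi(x;t)-\Phi(x;0)|\le c|x|t/M$. So the same bound, multiplied by $|\Phi(x;0)|+|x|$, controls the distance from $f(x;t)$ to the PCA representation of any input $x$, up to a common orthogonal transformation.

The theorem includes dot product similarity. The blow-up that Anil et al. found for unconstrained networks therefore does not obstruct PCA once the constraint is imposed.

## 4 On the Representations Learned When Eigenvalues Tie

### 4.1 A Quartic Functional Breaks the Tie

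**Assumption 7 (Tie).** We have $j<d$ and $\Gamma\succ0$. There are numbers $g=g_M\to0$ with $1/(g^2M)\to\varepsilon\in[0,\infty)$ such that $(K(0)-K_\infty)/g$ converges in law to a random symmetric matrix with a density.

For fixed, linearly independent inputs, the last condition holds with $g=M^{-1/2}$ by the central limit theorem. The limiting covariance is non-degenerate because the support of $\phi(h)$ contains an open box, on which no non-zero quadratic form is constant.

Choose $\Xi\in\mathbb R^{n\times d}$ and $\Xi_+\in\mathbb R^{n\times k}$ with $\hat K$-orthonormal columns such that
$$A\hat K\Xi=\lambda\Xi,\qquad A\hat K\Xi_+=\Xi_+\Lambda_+ ,$$
where the diagonal matrix $\Lambda_+$ holds the $k$ larger eigenvalues. For a symmetric $d\times d$ matrix $S$, define
$$\Omega_S=\Xi_+\Lambda_+\Xi_+^\top+\lambda\,\Xi S\Xi^\top,\qquad \zeta_S(h)=\phi'(h)\odot\big(D\mathcal N(K_\infty)^*[\Omega_S]\,\phi(h)\big),$$
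$$F(S)=\mathbb E\big[\zeta_S(h)^\top\Gamma\,\zeta_S(h)\big].\tag{4}$$
Here $\odot$ is the entrywise product. The map $D\mathcal N^*$ is the adjoint of the derivative of $\mathcal N$, and is the identity for dot product similarity.

The function $F$ is quadratic in the projector, hence quartic in the representation. The proof below shows that $M|\dot V|^2=F(P)+o(1)$ after a short transient.

**Theorem 8 (Dynamics inside a tie).** *Under Assumptions 1–3 and 7, $F$ is strictly convex. The processes*
$$H_M(s)=\frac{B(gMs)-\lambda I}{g},\qquad P_M(s)=P(gMs)$$
*converge in law, locally uniformly on $s>0$, to the solution of*
$$\frac{dH}{ds}=\nabla F(P),\qquad \varepsilon\frac{dP}{ds}=\mathcal D_P(H).\tag{5}$$
*The initial matrix $H_0$ has a density, and $P_0$ is independent of it and uniform. For $\varepsilon=0$, the second equation is replaced by $P=\mathcal P(H)$, and the solution almost surely exists for all $s$.*

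PCA of $C(0)$ corresponds to $\mathcal P(H_0)$. In (5), the output layer reinforces its own current choice through the hidden layer, and this reinforcement outgrows $H_0$.

At a critical point $P$ of $F|_{\mathrm{Gr}}$, the matrix $\nabla F(P)$ commutes with $P$. Call $F$ *non-resonant* if, at every critical point, the restrictions of $\nabla F(P)$ to the range and the kernel of $P$ share no eigenvalue. A *second-order maximiser* is a critical point with negative semidefinite Hessian.

**Theorem 9 (Selection).** *In the setting of Theorem 8:*

*(a) Almost surely, $s^{-1}\int_0^sP$ converges along (5) to a critical point $P_*$ of $F|_{\mathrm{Gr}}$.*

*(b) If $F$ is non-resonant, then almost surely $P(s)\to P_*$ and $P_*$ is a second-order maximiser.*

*(c) Suppose also that every second-order maximiser is a global maximiser. If $gM\ll t_M^-\le t_M^+\ll M$, then the network satisfies*
$$\sup_{t_M^-\le t\le t_M^+}\operatorname{dist}\big(P(t),\operatorname{argmax}_{\mathrm{Gr}}F\big)\to0\quad\text{in probability.}$$

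### 4.2 High-Dimensional Triplets Give Tight Frames or Collapse

Fix $1\le Z<N$ and $0\le\rho<1$. For $i\le N$, let $x_i,\xi_i,x_i^-$ be independent $N(0,I_D/D)$ vectors, and put $x_i^+=\rho x_i+\sqrt{1-\rho^2}\,\xi_i$. We let $D\to\infty$ at any rate relative to $M$. We use the linear triplet loss, the average of $s(x_i,x_i^-)-s(x_i,x_i^+)$ for the chosen similarity $s$. Index the anchor, positive and negative by $0,1,2$, and put $y=e_1-e_2$. Then
$$\Gamma=I_N\otimes\Gamma_\rho,\qquad \Gamma_\rho=\begin{pmatrix}1&\rho&0\\ \rho&1&0\\0&0&1\end{pmatrix},\qquad A=\frac1{2N}I_N\otimes(e_0y^\top+ye_0^\top).$$
A fixed dataset with Gram matrix exactly $\Gamma$ is also allowed. In that case, read $D=\infty$ in the time scales below.

In this subsection, $\phi$ is odd and non-linear with $\phi'>0$, and Assumptions 1 and 2 hold. Then $K_\infty=\kappa I_N\otimes\Gamma_r$ for some $\kappa>0$ and $0\le r<1$. Put $\kappa_*=\kappa(\sqrt2+r)/(2\sqrt2)$. We distinguish two cases.

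* **Concave case.** The activation is concave on $[0,\infty)$, as for tanh or erf. Either similarity is allowed, with any $\delta>0$.
* **Convex case.** The activation is convex on $[0,\infty)$ with $\sup\phi'<\sqrt2\inf\phi'$. The similarity is the dot product.

**Lemma 10 (Selection functional for triplets).** *Here $k=0$ and $d=N$. Up to a positive factor,*
$$F(S)=a\sum_{i\ne i'}S_{ii'}^2+b\sum_iS_{ii}^2,\qquad\text{so}\qquad F(P)=aZ+(b-a)\sum_iP_{ii}^2\ \text{ on }\mathrm{Gr}.$$
*In the concave case $0<b<a$, and in the convex case $a<b<2a$.*

**Theorem 11 (Tight frames or collapse).** *Let $\max(\sqrt M,M/\sqrt D)\ll t_M^-\le t_M^+\ll M$. The following hold in probability, uniformly over $t\in[t_M^-,t_M^+]$.*

*(a) In the concave case, the anchors form an equal-norm tight frame:*
$$\sum_if(x_i)f(x_i)^\top\to\kappa_*I_Z,\qquad |f(x_i)|^2\to\kappa_*Z/N\quad\text{for every }i.$$

*(b) In the convex case, there is a random set of $Z$ triplets whose anchors have asymptotically orthogonal embeddings of squared norm $\kappa_*$. The embeddings of all members of all other triplets tend to zero.*

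*(c) In both cases $|C(t)-C(0)|\to0$, while $\|\Pi(t)-\Pi_0\|\ge1/c$ w.h.p.*

Energies whose minimisers are equal-norm tight frames are well studied in frame theory, including the absence of spurious local minima (Bodmann and Haas, 2015; Caine et al., 2025; Ballas et al., 2026). The new point here is that training generates such an energy, although the limiting frozen-feature loss is constant on $\mathrm{Gr}$. By comparison, the uniformity of Wang and Isola (2020) is rewarded by the loss itself.

**Corollary 12 (The kernel does not determine the representation).** *Let $m=\mathbb E\tanh'(h)$ for $h\sim N(0,1)$, and let*
$$\phi_\pm(u)=u\pm\tfrac1{10}(\tanh u-mu).$$
*These activations have the same infinite-width feature kernel and NTK on the unit sphere. Under the dot product triplet loss, both kernels stay asymptotically constant throughout the window of Theorem 11. In that window, $\phi_+$ learns an equal-norm tight frame and $\phi_-$ erases $N-Z$ triplets.*

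**Remark 13 (The PCA window is sharp).** Suppose $1\ll D\ll M$. Then $\gamma$ is of order $D^{-1/2}$, because $H_0$ almost surely has simple spectrum. By Theorem 6, the network performs PCA for $\log M+\sqrt D\ll t\ll M/\sqrt D$. By Theorem 11, it has left PCA for $M/\sqrt D\ll t\ll M$. The departure thus occurs at time of order $\gamma M$, long before the kernel changes.

## 5 Further discussion and open problems

**Speed of selection.** Take $N=2$, $Z=1$ and $\varepsilon=0$. With $u=H_{11}-H_{22}$ and $v=2H_{12}$, equation (5) becomes $(u',v')=(bu,av)/\sqrt{u^2+v^2}$, up to a constant factor. Hence $|u/v|$ is of order $s^{b/a-1}$. Selection is polynomial in $s$, and it is slow when $b$ is close to $a$. Our results on ties are asymptotic and give no rate in $M$.

**Open problem (Beyond the present setting).** We treat gradient flow, smooth activations and a fixed number of samples. Discrete steps, ReLU and growing $N$ are not covered. We also do not describe times $t\gtrsim M$, when the kernel itself can move.

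**Open problem (Resonance).** The condition $\sup\phi'<\sqrt2\inf\phi'$ is used only to ensure non-resonance. We do not know whether Theorem 9(b) holds without non-resonance.

## Appendix A. Proofs

We use two standard facts.

* A solution of $\dot\Pi=\mathcal D_\Pi(C)$ is the projector onto the columns of a solution of $\dot Y=CY$. This is the linear form of Oja's flow (Yan et al., 1994), and it follows by differentiation.
* Let a group of consecutive eigenvalues of a symmetric $C^1$ matrix $B(t)$ be separated from the others by $\gamma$. Its projector $E$ satisfies $\|\dot E\|\le 2\|\dot B\|/\gamma$. The equation $\dot U=[\dot E,E]U$ transports orthonormal frames of its range, with $U^\top\dot U=0$ and $\|\dot U\|\le\|\dot E\|$ (Kato, 1966).

### A.1 Lemma 4 [Speed of the hidden layer]

The derivative of $V\mapsto\Phi$ has norm at most $\|\phi'\|_\infty\|X\|/\sqrt M$. The map $z\mapsto z/(|z|+\delta)$ has a Lipschitz derivative of norm at most $1/\delta$. So (1) is well posed, and $\|D\Psi(V)\|\le c/\sqrt M$.

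Since $\dot V=D\Psi(V)^*[\Pi\Psi A]$, we have $|\dot V|\le c|\Psi|/\sqrt M$ and $|\dot\Phi|+|\dot\Psi|\le c|\Psi|/M$. W.h.p. $|\Psi(0)|\le c$, so Gronwall's inequality bounds $|\Psi|$ on $[0,M]$. The bound on $\dot C$ follows from $C=\Psi A\Psi^\top$. ∎

### A.2 Lemma 14 [Tracking a moving eigenspace]

**Lemma 14.** *Let $B(t)$ be a symmetric $C^1$ matrix with $\lambda_p-\lambda_{p+1}\ge\gamma>0$ on $[0,t_1]$. Let $U(t)$ be a $C^1$ orthonormal frame of its top $p$ eigenspace, and put $E=UU^\top$. Let $Y$ have full column rank and solve $\dot Y=(B+R)Y$. Define*
$$\ell(t)=\max_{0\ne y\in\operatorname{col}Y(t)}\frac{|(I-E)y|}{|Ey|}.$$
*Suppose that $\ell_0\ge\max(1,\ell(0))$ and $\|R\|+2\|\dot U\|\le e(t)\le\gamma/(6\ell_0)$. Then*
$$\ell(t)\le\ell_0e^{-\gamma t/2}+\int_0^te^{-\gamma(t-u)/2}e(u)\,du .$$
*Moreover, $\hat Y=U^\top Y$ solves $\dot{\hat Y}=(U^\top BU+\hat R)\hat Y$ with $\|\hat R\|\le e(t)(1+\ell)$. The projectors onto the columns of $Y$ and of $U\hat Y$ differ by at most $\ell$.*

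*Proof.* Fix $v\neq0$ and put $y_1=|EYv|$, $y_2=|(I-E)Yv|$. Since $\|\dot E\|\le2\|\dot U\|$, almost everywhere
$$\dot y_1\ge\lambda_py_1-e(t)(y_1+y_2),\qquad \dot y_2\le\lambda_{p+1}y_2+e(t)(y_1+y_2).$$
So $q=y_2/y_1$ satisfies $\dot q\le-\gamma q+e(t)(1+q)^2$. The right side is negative at $q=\ell_0$, so $q\le\ell_0$ throughout. Then $(1+q)^2\le1+3\ell_0q$, which gives $\dot q\le-\gamma q/2+e(t)$. Integrating proves the first claim.

Next, $\dot{\hat Y}=U^\top BU\hat Y+(\dot U^\top+U^\top R)Y$. We have $Y=Y\hat Y^\dagger\hat Y$ and $\|Y\hat Y^\dagger\|\le1+\ell$, which gives $\hat R$. Finally, the two column spaces have equal dimension, and each unit vector of the first lies within $\ell$ of the second. ∎

### A.3 Lemma 5 [Reduction]

By Assumption 3 and Lemma 4, for $t\le M/c$ the spectrum of $C(t)$ splits into three groups with gaps at least $1/c$: the top $k$ eigenvalues, the next $d$, and the rest. Let $U_+$ be a transported frame for $E_+$, and put $\bar U=[U_+,U]$ and $B_+=U_+^\top CU_+$. Then $\|\dot{\bar U}\|\le c/M$.

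*Removing the lower eigenvalues.* Let $\dot Y=CY$ with $Y(0)=W(0)$. The matrix $\sqrt M\,\bar U(0)^\top W(0)$ converges in law to a standard Gaussian $(k+d)\times Z$ matrix. Hence $\ell(0)\le c\sqrt M$ w.h.p. Lemma 14 applies with $e(t)=c/M$ and gives
$$\ell\le c(\sqrt Me^{-t/c}+M^{-1}).$$
Also, $\hat Y=\bar U^\top Y$ has generator $\operatorname{diag}(B_+,B)+R_1$, where $R_1$ obeys the bound in (3). If $j=d$, take $P=I$ and we are done.

*Removing the upper eigenvalues.* Let the $d-j$ columns of $z$ span the orthogonal complement of $\operatorname{col}\hat Y$. We may take
$$\dot z=-\big(\operatorname{diag}(B_+,B)+R_1^\top\big)z .$$
Given $(X,V(0))$, the space $\operatorname{col}z(0)$ is uniform. The top $d$ eigenspace of $-\operatorname{diag}(B_+,B)$ consists of the last $d$ coordinates.

Let $\hat z$ be the last $d$ rows of $z$. Apply Lemma 14 with this constant frame and $\ell_0=c$; the step is unnecessary if $k=0$. The new ratio $\ell$ is at most $c(e^{-t/c}+M^{-1})$. Moreover $\dot{\hat z}=(-B+R_2)\hat z$, with $R_2$ bounded as in (3).

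Let $P$ project onto $(\operatorname{col}\hat z)^\perp\subset\mathbb R^d$. The projector onto $\operatorname{col}\hat Y$ is within the new $\ell$ of $\operatorname{diag}(I_k,P)$, which proves (2). The range of $P$ evolves with generator $B-R_2^\top$. This gives (3) with $R=-(I-P)R_2^\top P-PR_2(I-P)$. Rotation invariance gives the law of $P(0)$. ∎

### A.4 Theorem 6 [PCA window]

The left side is at most one. Fix a large constant $c_1$. After enlarging $c$, the bound is trivial if $t\ge\gamma M/c_1$. It is also trivial if $\gamma^2M\le c_1$, because then either $\gamma t\le1$ or $t/(\gamma M)\ge1/c_1$.

Assume neither case holds, and note that $\gamma\le c$. By Lemma 4, the gap of $C(t)$ stays above $\gamma/2$, and its top $Z$ projector $E_++U\mathcal P(B)U^\top$ is within $ct/(\gamma M)$ of $\Pi_0$. The term $M^{-1}$ in (2) is absorbed by the claimed bound. So it remains to bound $\|P-\mathcal P(B)\|$, which vanishes if $j=d$.

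If $j<d$, then $\gamma\to0$ in probability. Apply Lemma 14 to (3) with $p=j$, gap $\gamma/2$, and
$$e(t)=cM^{-1/2}e^{-t/c}+c/(\gamma M).$$
We can take $\ell_0=c$ because $P(0)$ is uniform and independent of $B(0)$. The hypothesis on $e(t)$ holds when $c_1$ is large. We obtain $\|P-\mathcal P(B)\|\le ce^{-\gamma t/4}+ct/(\gamma M)$. ∎

### A.5 Theorem 8 [Dynamics inside a tie]

**Step 1: strict convexity.** List the diagonal entries of $K$ first. Then $D\mathcal N(K_\infty)$ is triangular. Its diagonal coefficients are $(u\nu(u)^2)'>0$ and $\nu(K_{ii})\nu(K_{i'i'})>0$, so it is invertible.

Suppose the quadratic part of $F$ vanishes at $S$, and put $\Sigma=D\mathcal N(K_\infty)^*[\Xi S\Xi^\top]$. Since $\Gamma\succ0$, the gradient of $\phi(h)^\top\Sigma\phi(h)$ vanishes everywhere. The quadratic form $\Sigma$ is therefore constant on an open box. Hence $\Sigma=0$ and $S=0$. We write $T=\nabla^2F\succ0$ and $|G|_*^2=\langle G,T^{-1}G\rangle$.

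**Step 2: the initial condition.** Put $\Theta=\mathcal N(K(0))-\hat K$. At time zero,
$$(C-\lambda)\Psi\Xi=\Psi A\Theta\Xi,\qquad (\Psi\Xi)^\top\Psi\Xi=I+O(|\Theta|).$$
So the component of $\Psi\Xi$ outside the middle eigenspace is $O(|\Theta|)$. Take $U(0)$ to be the polar factor of its projection onto that eigenspace. Then
$$U=\Psi\Xi+O(|\Theta|),\qquad E_+=\Psi\Xi_+\Xi_+^\top\Psi^\top+O(|\Theta|),\tag{6}$$
where the second relation is proved in the same way. Because $(C-\lambda)\Psi\Xi=O(|\Theta|)$,
$$B(0)-\lambda I=(\Psi\Xi)^\top(C-\lambda)\Psi\Xi+O(|\Theta|^2)=\lambda\,\Xi^\top\Theta\,\Xi+O(|\Theta|^2).$$
Thus $H_M(0)$ converges in law to a surjective linear image $H_0$ of the limit in Assumption 7. In particular, $H_0$ has a density.

**Step 3: the drift.** Fix $t_M^+$ with $gM\ll t_M^+\ll M$. All errors in this step are in probability, uniformly on $(\log M)^2\le t\le t_M^+$.

By Lemma 4, (6) persists with error $o(1)$. Combining it with (2), $\Xi^\top\hat KA=\lambda\Xi^\top$ and $\Xi_+^\top\hat KA=\Lambda_+\Xi_+^\top$ gives
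$$\Pi\Psi A=\Psi\Omega_P+o(1),\qquad USU^\top\Psi A=\Psi(\Omega_S-\Omega_0)+o(1)$$
for each fixed symmetric $S$.

For symmetric $\Omega$, we have $D\Psi^*[\Psi\Omega]=\frac12\nabla_V\langle\Omega,\mathcal N(K)\rangle$. Let $v_m$ be the rows of $V$ and $h_m=Xv_m$, so that $K=M^{-1}\sum_m\phi(h_m)\phi(h_m)^\top$. Recall that $\|D\Psi\|\le c/\sqrt M$. Up to Frobenius errors $o(M^{-1/2})$, the chain rule shows that:

* the rows of $\dot V$ are $M^{-1}X^\top\zeta_P(h_m)$;
* the rows of $\nabla_V\operatorname{tr}(USU^\top C)$, with $U$ held fixed, are $2M^{-1}X^\top(\zeta_S-\zeta_0)(h_m)$.

Since $CU=UB$ and $U^\top\dot U=0$, we have $\dot B=U^\top\dot CU$. Therefore
$$M\langle S,\dot B\rangle=\frac2M\sum_m(\zeta_S-\zeta_0)(h_m)^\top XX^\top\zeta_P(h_m)+o(1).$$
The empirical law of the $h_m(0)$ converges to $N(0,\Gamma)$ in the 2-Wasserstein distance. Lemma 4 gives $M^{-1}\sum_m|h_m(t)-h_m(0)|^2\le ct^2/M^2$, so this convergence holds uniformly in $t$. The summand is continuous in $h_m$, has quadratic growth, and is affine in $P$. Hence
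$$M\dot B=\nabla F(P)+o(1).\tag{7}$$
The initial interval $t\le(\log M)^2$ has length $o(1)$ in the variable $s$, and $|M\dot B|\le c$ on it.

**Step 4: existence when $\varepsilon=0$.** The field $\nabla F(\mathcal P(H))$ is bounded and smooth off the set $\mathcal X=\{\lambda_j=\lambda_{j+1}\}$. This set is semialgebraic of codimension two. Since $\mathcal P(H)$ maximises $\langle H,\cdot\rangle$ on $\mathrm{Gr}$, any two solutions satisfy
$$\tfrac{d}{ds}|H_1-H_2|_*^2=2\langle H_1-H_2,\mathcal P(H_1)-\mathcal P(H_2)\rangle\ge0 .$$
Suppose they first reach $\mathcal X$ at times $s_1\le s_2$. Comparing $H_1(s)$ with $H_2(s+s_2-s_1)$ gives
$$|H_1(0)-H_2(0)|_*\le|H_1(s_1)-H_2(s_2)|_*+c|s_1-s_2| .$$
So the initial points that reach $\mathcal X$ form a Lipschitz image of a subset of $\mathcal X\times\mathbb R$. This is a null set.

**Step 5: passage to the limit.** The constants above are tight, and the errors vanish in probability. By passing to subsequences and using Skorokhod's representation, we may assume that these quantities and $(H_M(0),P_M(0))$ converge almost surely. We argue pathwise. With $\varepsilon_M=1/(g^2M)$,
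$$\frac{dH_M}{ds}=M\dot B,\qquad \frac{dP_M}{ds}=\frac1{\varepsilon_M}\mathcal D_{P_M}(H_M)+gM\,\mathcal D_{P_M}(R).\tag{8}$$

Suppose $\varepsilon>0$. On $[0,s_1]$, the norm of the last term has integral at most $c(M^{-1/2}+gs_1)\to0$. Convergence follows from (7) and Gronwall's inequality.

Suppose $\varepsilon=0$. On $[0,s_1]$, the limit solution has gap at least $3\mu$ for some $\mu>0$. While $\|H_M-H\|\le\mu$, the gap of $B$ is at least $\mu g$. Apply Lemma 14 with $e(t)=c(M^{-1/2}+(gM)^{-1})=o(g)$. Its $\ell_0$ is bounded, because $\operatorname{ran}P_0\cap\ker\mathcal P(H_0)=\{0\}$ almost surely. We obtain
$$\|P_M-\mathcal P(H_M)\|\le ce^{-\mu s/(2\varepsilon_M)}+o(1).$$
In this region $\|\mathcal P(H_M)-\mathcal P(H)\|\le c\|H_M-H\|$. Gronwall's inequality and (7) show that $H_M-H=o(1)$ up to the first exit. So there is no exit for large $M$, and $P_M\to\mathcal P(H)$ locally uniformly for $s>0$. ∎

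### A.6 Theorem 9 [Selection]

Put $G=H/s$, $\tau=\log s$ and $\omega=s^2/\varepsilon$. Primes denote derivatives in $\tau$. For $s\ge1$, the matrix $G$ is bounded, and (5) becomes
$$G'=\nabla F(P)-G,\qquad P'=\omega\,\mathcal D_P(G).\tag{9}$$
If $\varepsilon=0$, we instead have $P=\mathcal P(G)$, so that $\mathcal D_P(G)=0$.

**Step 1: proof of (a).** Define
$$\mathcal E(G,P)=F(P)-\tfrac12|G-\nabla F(P)|_*^2 .$$
Its gradient in $G$ is $T^{-1}(\nabla F(P)-G)$, and its gradient in $P\in\mathrm{Gr}$ is $\mathcal D_P(G)$. Hence
$$\mathcal E'=|\nabla F(P)-G|_*^2+\omega|\mathcal D_P(G)|^2,$$
where the last term is absent if $\varepsilon=0$. For large $\tau$, we get $\mathcal E'\ge|\nabla\mathcal E|^2/c$ and $|G'|\le c|\nabla\mathcal E|$. So $\mathcal E$ increases to a limit $\mathcal E_\infty$.

We use the inequality of Łojasiewicz (1963) for analytic functions. On a compact set, there is $\vartheta<1$ such that $|\nabla\mathcal E|\ge|\mathcal E-\mathcal E_\infty|^\vartheta/c$ wherever $\mathcal E$ is sufficiently close to $\mathcal E_\infty$. If $\mathcal E$ attains its limit, $G$ is constant thereafter. Otherwise,
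$$\int^\infty|G'|\le c\int^\infty\frac{\mathcal E'}{(\mathcal E_\infty-\mathcal E)^\vartheta}<\infty .$$
So $G$ converges to some $G_*$.

Since $\int^\infty|\nabla\mathcal E|^2<\infty$, there is a sequence of times along which $\nabla\mathcal E\to0$ and $P\to P_*$. Then $G_*=\nabla F(P_*)$ and $\mathcal D_{P_*}(G_*)=0$, so $P_*$ is critical. Finally, $G=H_0/s+\nabla F(s^{-1}\int_0^sP)$, and $\nabla F$ is affine and invertible. This proves (a).

**Step 2: convergence of $P$.** Let $\mathcal A$ be the Hessian of $\langle G_*,\cdot\rangle$ on $\mathrm{Gr}$ at $P_*$. Its eigenvalues are the differences between the eigenvalues of $G_*$ on $\ker P_*$ and those on $\operatorname{ran}P_*$. By non-resonance, $\mathcal A$ is invertible.

On any sufficiently small fixed annulus around $P_*$, the quantity $|\mathcal D_P(G)|$ is therefore eventually bounded below. If $\varepsilon=0$, the continuous path $P$ cannot enter the annulus at late times. If $\varepsilon>0$, then $\mathcal E'\ge|\mathcal D_P(G)||P'|$, so each crossing increases $\mathcal E$ by a fixed amount and there are finitely many crossings. Thus $P\to P_*$.

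**Step 3: strict saddles are avoided.** We adapt the stable-manifold argument of Lee et al. (2016) to the stiff, non-autonomous system (9). First let $\varepsilon>0$. Fix a critical point $P_*$ at which the Hessian of $F|_{\mathrm{Gr}}$ has a positive eigenvalue, and put $G_*=\nabla F(P_*)$.

*Coordinates.* Take a chart $P(z)$ centred at $P_*$ whose differential $J$ at zero is an isometry. By the implicit function theorem, $\mathcal D_{P(z)}(G)=0$ has a unique local solution $z(G)$, with derivative $-\mathcal A^{-1}J^\top$ at $G_*$. Put $w=z-z(G)$. Then (9) takes the form
$$G'=\mathcal U(G,w),\qquad w'=\omega\,\mathcal V(G,w)-Dz(G)\,\mathcal U(G,w).$$
Here $\mathcal U$ and $\mathcal V$ are smooth, $\mathcal U(G_*,0)=0$, and $\mathcal V(G,0)=0$ for all $G$. At $(G_*,0)$,
$$\partial_w\mathcal V=\mathcal A,\qquad \partial_G\,\mathcal U=\mathcal L:=-TJ\mathcal A^{-1}J^\top-I .$$
The operator $\mathcal L$ is self-adjoint for the inner product of $|\cdot|_*$.

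The Hessian of $F|_{\mathrm{Gr}}$ is $J^\top TJ+\mathcal A$. If $\mathcal A\prec0$, then $(-\mathcal A)^{-1/2}J^\top TJ(-\mathcal A)^{-1/2}$ has an eigenvalue above one, and hence $\mathcal L$ has a positive eigenvalue. So at least one of $\mathcal A$ and $\mathcal L$ has a positive eigenvalue.

Use subscripts $u$ and $n$ for components in the positive and non-positive spectral subspaces of these operators. Choose $\mu>0$ so that all their non-zero eigenvalues have modulus at least $2\mu$. We work in a ball of small radius $\eta$ around $(G_*,0)$.

*A trajectory that stays in the ball eventually has $\omega|w|\le1$.* In the ball, $w'=\omega(\mathcal A+O(\eta))w+O(\eta)$. So $q=|w_u|-|w_n|$ satisfies $q'\ge\mu\omega q-c\eta$. Since $q$ is bounded and $\omega$ increases, we must have $\mu\omega q\le c\eta$. Substituting this bound gives $|w_n|'\le-\mu\omega|w_n|+c\eta$. As $\omega'=2\omega$,
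$$(\omega|w_n|)'\le(2-\mu\omega)\,\omega|w_n|+c\eta\omega .$$
Hence $\limsup\omega|w|\le c\eta<1$.

*Such trajectories form a null set.* Consider two trajectories that stay in the ball and satisfy $\omega|w|\le1$ for all $\tau\ge\tau_1$. Their differences obey
$$\Delta G'=\mathcal L\Delta G+O(\eta|\Delta G|+|\Delta w|),\qquad \Delta w'=\omega(\mathcal A+O(\eta))\Delta w+O(|\Delta G|+|\Delta w|).$$
The second equation uses $\omega\|\partial_G\mathcal V\|\le c\omega|w|\le c$. Put
$$\mathcal Q=|\Delta G_u|_*^2-|\Delta G_n|_*^2+|\Delta w_u|^2-|\Delta w_n|^2 .$$
For $\eta$ small and then $\tau_1$ large, Young's inequality gives
$$\mathcal Q'\ge2\mu|\Delta G_u|_*^2-c\eta|\Delta G|_*^2+(\mu\omega-c/\eta)|\Delta w|^2\ge\mu\mathcal Q .$$
Since $\mathcal Q$ is bounded, $\mathcal Q(\tau_1)\le0$. The states of these trajectories at time $\tau_1$ thus lie on a Lipschitz graph over a proper subspace, which is a null set. The flow map from $s=0$ is a diffeomorphism, so their initial conditions also form a null set.

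Cover all strict saddles by countably many such balls, and let $\tau_1$ range over large integers. Since $(H_0,P_0)$ has a density, (b) follows for $\varepsilon>0$.

If $\varepsilon=0$, any limit $P_*$ maximises $\langle G_*,\cdot\rangle$, so only saddles with $\mathcal A\prec0$ need to be covered. Near them $w\equiv0$, and the same argument applies to $G$ alone.

**Step 4: proof of (c).** Work pathwise as in A.5. By (3), (7) and (8), the network satisfies (9) with $\omega=s^2/\varepsilon_M$ and additive errors that are uniformly $o(1)$ for $1\le s\le t_M^+/(gM)$. Indeed, the error in $P'$ is at most $ct\|R\|=o(1)$. Also $G$ is uniformly bounded, because $|M\dot B|\le c$. Hence
$$\mathcal E'\ge|\nabla\mathcal E|^2/c-o(1).$$

The critical values of $\mathcal E$ are those of $F|_{\mathrm{Gr}}$. There are finitely many, since $F$ is a polynomial and $\mathrm{Gr}$ is algebraic. For small $\eta>0$, the level $\max F-\eta$ is therefore regular. By compactness, $\mathcal E'>0$ on this level for large $M$, so it cannot be crossed downwards.

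By (b) and the hypothesis of (c), the limit trajectory is above this level at some finite $s$. By Theorem 8, so is the network for large $M$. From then until $t_M^+$, we have $F(P)\ge\mathcal E\ge\max F-\eta$. Letting $\eta\to0$ proves (c). ∎

### A.7 Lemma 10 [Selection functional for triplets]

**Spectrum.** The matrix $(e_0y^\top+ye_0^\top)\Gamma_r$ has eigenvalues $r+\sqrt2$, $0$ and $r-\sqrt2$. Its top eigenvector is $\alpha=(\sqrt2,1,-1)^\top$. So $k=0$, $d=N$, and
$$\Xi=\frac{I_N\otimes\alpha}{\nu(\kappa)\sqrt{\kappa\,\alpha^\top\beta}},\qquad \beta:=\Gamma_r\alpha=(\sqrt2+r,\ 1+\sqrt2r,\ -1)^\top,\qquad \alpha^\top\beta=4+2\sqrt2r .$$

**The functional.** Differentiating $\langle\Omega,\mathcal N(K)\rangle$ gives
$$D\mathcal N(K_\infty)^*[\Omega]=\nu(\kappa)^2\Big(\Omega-\frac\theta\kappa\operatorname{Diag}(\Omega K_\infty)\Big).$$
Here $\theta=0$ for the dot product, and $\theta=\sqrt\kappa/(\sqrt\kappa+\delta)\in(0,1)$ for the normalised similarity.

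For one triplet with $(h_0,h_1,h_2)\sim N(0,\Gamma_\rho)$, write
$$\phi_q=\phi(h_q),\qquad \phi'_q=\phi'(h_q),\qquad \psi=\sqrt2\phi_0+\phi_1-\phi_2,\qquad \chi_q=\psi-\theta\beta_q\phi_q .$$
A superscript will indicate the triplet. Up to a positive factor,
$$(\zeta_S)_{i,q}=\alpha_q\,\phi_q'^{(i)}\Big(S_{ii}\chi_q^{(i)}+\sum_{i'\ne i}S_{ii'}\psi^{(i')}\Big).$$
Different triplets are independent, and $\psi$ is centred. So (4) has the stated form, with
$$a=\sum_{p,q}w_{pq}\,\mathbb E\psi^2,\qquad b=\sum_{p,q}w_{pq}\,\mathbb E_{pq}[\chi_p\chi_q],\qquad w_{pq}=(\Gamma_\rho)_{pq}\alpha_p\alpha_q\,\mathbb E[\phi_p'\phi_q']\ge0 .$$
Here $\mathbb E_{pq}$ is expectation under the Gaussian law reweighted in proportion to $\phi_p'\phi_q'$. The strict convexity proved in A.5, Step 1, gives $b>0$.

**A correlation inequality.** Let $u=(|h_0|,|h_1|,|h_2|)$ and $\tilde\rho=\rho/(1-\rho^2)$. The density of $u$ is a product of one-variable factors and $\cosh(\tilde\rho u_0u_1)$. It is log-supermodular, because $\partial_0\partial_1\log\cosh(\tilde\rho u_0u_1)\ge0$. Under such a density, coordinatewise non-decreasing square-integrable functions have non-negative covariance. This is the FKG inequality (Karlin and Rinott, 1980).

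Both $\phi_q^2=\phi(u_q)^2$ and
$$\mathbb E[\phi_0\phi_1\mid u]=\phi(u_0)\phi(u_1)\tanh(\tilde\rho u_0u_1)$$
are non-negative and non-decreasing in $u$. Also $\mathbb E[\phi_0\phi_2\mid u]=\mathbb E[\phi_1\phi_2\mid u]=0$.

**Concave case.** The weight $\phi'_p\phi'_q$ is a non-increasing function of $u$. Hence
$$\mathbb E_{pq}\phi_l^2\le\kappa\quad(l=0,1,2),\qquad 0\le\mathbb E_{pq}[\phi_0\phi_1]\le\kappa r .$$
It follows that $\mathbb E_{pq}\psi^2\le\mathbb E\psi^2=\kappa(4+2\sqrt2r)$. This is strict for $p=q=2$, because $\phi'$ is monotone and non-constant on $[0,\infty)$ while $\phi^2$ is strictly increasing there.

At $\theta=1$, the functions $\chi_0,\chi_1,\chi_2$ are
$$\phi_1-r\phi_0-\phi_2,\qquad \sqrt2(\phi_0-r\phi_1)-\phi_2,\qquad \sqrt2\phi_0+\phi_1 .$$
Their second moments under $\mathbb E_{pq}$ are at most $\kappa(2+r^2)$, $\kappa(3+2r^2)$ and $\kappa(3+2\sqrt2r)$. Each is below $\mathbb E\psi^2$.

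By convexity in $\theta$, we get $\mathbb E_{pq}\chi_l^2\le\mathbb E\psi^2$ for all $\theta\in[0,1]$, strictly when $p=q=2$. The Cauchy–Schwarz inequality and $w_{22}>0$ now give $b<a$.

**Convex case.** Here $\theta=0$ and the weight is non-decreasing in $u$. So $\mathbb E_{pq}\psi^2\ge\mathbb E\psi^2$, strictly for $p=q=2$, and $b>a$. The reweighting density is at most $(\sup\phi'/\inf\phi')^2<2$, so $b<2a$. ∎

### A.8 Theorem 11 [Tight frames or collapse]

**Assumption 7 holds.** Fixed data were treated in Section 4.1. For Gaussian data, it suffices to argue along subsequences on which $M/D$ converges in $[0,\infty]$. Take $g=\min(M,D)^{-1/2}$, so that $gM=\max(\sqrt M,M/\sqrt D)$ and $\varepsilon\le1$.

The columns of $X$ are i.i.d. $N(0,\Gamma/D)$. So $\sqrt D(XX^\top-\Gamma)$ has a non-degenerate Gaussian limit.

The map $\mathcal K(\Gamma)=\mathbb E\phi(h)\phi(h)^\top$ is smooth on positive definite matrices, and its Jacobian is triangular. At our $\Gamma$, the diagonal coefficients are $\mathbb E[h_i\phi(h_i)\phi'(h_i)]>0$ and, by Gaussian integration by parts, $\mathbb E[\phi'(h_i)\phi'(h_{i'})]>0$. Hence $\sqrt D(\mathcal K(XX^\top)-K_\infty)$ also has a non-degenerate Gaussian limit.

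By the central limit theorem conditional on $X$, the matrix $\sqrt M(K(0)-\mathcal K(XX^\top))$ has an independent non-degenerate Gaussian limit. Adding the two fluctuations verifies the assumption.

**Non-resonance.** Up to a positive factor, $\nabla F(P)=aP+(b-a)\operatorname{Diag}P$. So $P$ is critical exactly when it commutes with $\operatorname{Diag}P$. The eigenvalues of $\operatorname{Diag}P$ lie in $[0,1]$. Therefore the eigenvalues of $\nabla F(P)$ on $\operatorname{ran}P$ exceed those on $\ker P$ by at least $a-|b-a|>0$.

**Second-order maximisers.** A critical $P$ is block diagonal, with one block for each value taken by $P_{ii}$. Put $\mathcal I(P)=\sum_iP_{ii}^2$.

Let $b<a$, and suppose two blocks have diagonal values $p_1>p_2$. Since $p_1>0$ and $p_2<1$, there are unit vectors $u\in\operatorname{ran}P$ in the first block and $v\in\ker P$ in the second. Replace $u$ by $u\cos\sigma+v\sin\sigma$. The supports are disjoint, so $P_{ii}$ changes by $(v_i^2-u_i^2)\sin^2\sigma$. Thus $\mathcal I$ changes by $2(p_2-p_1)\sigma^2+O(\sigma^4)$, and $F$ increases at second order. Every second-order maximiser therefore has $P_{ii}=Z/N$ for all $i$. By Cauchy–Schwarz, these are exactly the global maximisers.

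Let $b>a$, and suppose $0<P_{ii}<1$ for some $i$. Since $\sum_{i'\ne i}P_{ii'}^2=P_{ii}-P_{ii}^2$, some $i'\ne i$ in the same block has $P_{ii'}\ne0$. A rotation by $\sigma$ in the $(i,i')$ coordinate plane increases $\mathcal I$ by $2P_{ii'}^2\sin^22\sigma$. Every second-order maximiser is therefore a coordinate projector. These attain the maximal value $\mathcal I=Z$.

**Representations.** Theorem 9(c) now applies. By (2) and (6), the Gram matrix of all $3N$ embeddings is
$$\Phi^\top\Pi\Phi=\frac{\kappa}{\alpha^\top\beta}\,P\otimes\beta\beta^\top+o(1).$$
Its restriction to the anchors is $\kappa_*P+o(1)$. Since $P$ is a projector of rank $Z$, this gives (a) and (b). In (b), the maximisers are isolated and $P(t)$ is continuous, so the surviving set does not depend on $t$.

For (c), the first claim is Lemma 4. For the second, $\Pi_0=U(0)\mathcal P(H_M(0))U(0)^\top$ and $\|U(t)-U(0)\|\to0$. The map $\mathcal P$ is a submersion on its domain, so $\mathcal P(H_0)$ has a density on $\mathrm{Gr}$. The set of maximisers is closed and null, since $P_{11}\in\{0,Z/N,1\}$ on it. Hence $\mathcal P(H_0)$ is almost surely at positive distance from that set, while $P(t)$ approaches it. ∎

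### A.9 Corollary 12 [The kernel does not determine the representation]

Put $q(u)=\tanh u-mu$. For standard normal $h$, we have $\mathbb E[hq(h)]=\mathbb Eq'(h)=0$. For jointly Gaussian standard normals $h,\tilde h$, the cross terms therefore vanish:
$$\mathbb E[\phi_\pm(h)\phi_\pm(\tilde h)]=\mathbb E[h\tilde h]+\tfrac1{100}\mathbb E[q(h)q(\tilde h)],$$
$$\mathbb E[\phi_\pm'(h)\phi_\pm'(\tilde h)]=1+\tfrac1{100}\mathbb E[q'(h)q'(\tilde h)].$$
So the kernels of the two activations coincide on the unit sphere.

Both activations are odd, with derivatives in $[0.9,1.1]$, and $1.1/0.9<\sqrt2$. On $[0,\infty)$, $\phi_+$ is concave and $\phi_-$ is convex. The claim follows from Lemma 4 and Theorem 11. ∎
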